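# The Optimal Loss in Repeated Crowdsensing with Costly Verification and a Binding Per-Stage Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** An operator repeatedly buys measurements from risk-neutral sensors whose effort she can learn only through costly verification. We determine how much reputation can achieve when payments and verification share a per-stage budget that cannot be carried over. We assume that payments are nonnegative, verification is perfect and public, the budget binds, and the benefit of effort has negative curvature at the budget.

Over $T$ undiscounted stages, the least possible loss relative to free verification is asymptotic to $\frac32(2\pi)^{2/3}(\sigma G^2T)^{1/3}$, where $\sigma$ and $G$ are explicit model parameters. Over an infinite horizon with discount factor $1-1/T$, the numerical constant becomes $2^{1/3}\alpha$, where $-\alpha$ is the first zero of the Airy function. The lower bound covers all contracts and any fixed number of sensors, even if the operator can commit to her verification policy. It is attained without that commitment by paying all available money to the sensor who most recently passed a verification.

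## I. Introduction

A crowdsensing operator pays for effort that she does not see. She can verify a report, but doing so uses money that could have bought measurements. In a long relationship, she can hope to verify less often by making each sensor's future income depend on his record.

Dobakhshari, Naghizadeh, Liu, and Gupta [1] studied this idea for one sensor, two stages, and a linearly weighted reputation. They found that weighting past behavior lowers the verification frequency, but also lowers the operator's payoff. Their best contract ignores the past and verifies at every stage. They left open longer and infinite horizons, other reputation functions, and multiple sensors under a limited budget. We take up these questions together, for an operator whose budget binds at each stage.

The budget makes it expensive to give the sensors something to lose. Postponing their pay leaves valuable budget unused. The alternative is to ask for extra effort early and less effort later, which is also costly because measurements have diminishing returns. We show that the best balance is described by the least-action problem for a body falling under gravity.

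Several ideas in our contract are classical:

- Future income serves as a bond in [2]–[5], and the backloading of rewards is studied generally in [6].
- Rewards for passing an audit appear in [7].
- A fixed total wage bill makes an employer's conduct credible in [8].
- Incentives are pooled across agents in [9], and future business favors the most recently successful agent in [10].

The closest models are those of dynamic contracting with costly monitoring. The works [11], [12] characterize monitoring as a function of one agent's promised utility. Inspection timing is studied with commitment in [13], [14], and without it in [15]. Budgets shared among agents appear in [16], [17], where each agent acts once. Rates of approach to efficiency are known for repeated agency with exogenous signals [18], and for audited allocation without money [19]. In a one-shot model, [20] shows that commitment and unbounded bonuses make inspection costs vanish. We know of no earlier sharp rate, or sharp constant, for repeated verification under a per-stage budget.

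Our main contribution is a pair of matching bounds. Assume nonnegative payments, perfect public verification, and a binding budget with no carry-over at which the benefit has negative curvature. We prove that the optimal loss grows as the cube root of the horizon, and we find its leading constant for finite undiscounted and infinite discounted horizons. To first order, commitment to verification is worthless, and one bit of reputation per sensor suffices. We also show that the sensors' total continuation payoff follows the same limiting curve in every asymptotically optimal contract. Without discounting, this curve is a cycloid.

Section II states the model, Section III gives the results, and Section IV concludes. The longer proofs are in the Appendix.

## II. Model and preliminaries

An operator (she) contracts with $M\ge1$ sensors (each he) over stages $k=1,\dots,N$. All parties are risk neutral and give stage $k$ the weight $w_k=\delta^{k-1}$. Let $T=\sum_k w_k$. We consider two regimes:

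- **(F)** $\delta=1$ and $N=T<\infty$.
- **(D)** $N=\infty$ and $\delta=1-1/T$.

Limits are taken as $T\to\infty$, with all other parameters fixed.

At stage $k$, sensor $i$ privately chooses an effort $x_{i,k}\in[0,\bar x_i]$ at cost $b_ix_{i,k}$, where $b_i>0$. He also sends a report $\hat x_{i,k}\in[0,\bar x_i]$. The operator selects a set $A_k$ of sensors and learns their current efforts, at cost $C$ each. She may do so simultaneously with the reports, as in [1], or after reading them. Our results hold for both timings. Write $n_k=|A_k|$.

**Assumption 1.** The reports, the set $A_k$, and the verified efforts become public at the end of stage $k$. Nothing else about a sensor's effort is observed by the other parties during play.

Let $\mathcal F_k$ denote the public history after stage $k$. A *contract* commits the operator to payments $P_{i,k}$ that are arbitrary measurable functions of $\mathcal F_k$. Thus any reputation function is allowed, subject to the following constraint.

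**Assumption 2.** Only sets with $Cn_k\le B$ can be verified, and at every history
$$P_{i,k}\ge0,\qquad Q_k:=\sum_iP_{i,k}+Cn_k\le B .$$

The stage payoff of sensor $i$ is $P_{i,k}-b_ix_{i,k}$. That of the operator is $S(x_k)-Q_k$, where $S$ is a continuous concave function of the effort vector and $S(0)=0$. Outside options are zero. Let $\bar y=\sum_ib_i\bar x_i$ and define the concave function
$$\Phi(y)=\max\Big\{S(x):\sum_ib_ix_i=y\Big\},\qquad 0\le y\le\bar y .$$

**Assumption 3.** We have $0<C<B<\bar y$, and $\Phi$ is twice differentiable at $B$ with
$$\lambda:=\Phi'(B)>1,\qquad \sigma:=-\Phi''(B)>0 .$$

Assumptions 1–3 are in force throughout. The condition $\lambda>1$ says that the budget binds.

**Remark 1.** Suppose that effort buys precision at unit cost in the estimation of a standard Gaussian variable, and that a unit of variance reduction is worth $V$. Then $\Phi(y)=Vy/(1+y)$, and the conditions on $\lambda$ and $\sigma$ hold whenever $V>(1+B)^2$.

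With free verification, the operator could earn $\Phi(B)-B$ per stage by reimbursing effort at cost. Inequality (3) below shows that she could not earn more. We therefore define her *loss* as
$$L=T\big(\Phi(B)-B\big)-\langle S(x)-Q\rangle,\qquad\text{where }\ \langle X\rangle:=\mathbb E\sum_kw_kX_k .$$

Call a strategy profile *admissible* if each sensor's strategy is a best response. Strategies may be mixed, untruthful, and dependent on private histories. The operator's strategy is unrestricted. Admissible profiles thus include all Nash equilibria, and all outcomes that she could obtain by committing to a verification policy.

We will use the function
$$\ell(a)=\Phi(B)+\lambda a-\Phi(B+a),\qquad -B\le a\le\bar y-B .$$
It is convex and bounded, and $\ell(a)=\sigma a^2/2+o(a^2)$ near zero. Hence there are constants $c_0,c_1>0$ with
$$c_0a^2\le\ell(a)\le c_1a^2 \tag{1}$$
on its whole domain. The letter $c$ denotes a positive constant that may change from line to line. Unless stated otherwise, it depends only on the fixed model parameters.

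## III. Main Results

### A. The stake of the sensors

Let $y_k=\sum_ib_ix_{i,k}$ be the total cost of effort. Define the excess effort $a_k=y_k-B$, the unused budget $s_k=B-Q_k$, and
$$g_k=y_k-\sum_iP_{i,k}=a_k+s_k+Cn_k,\qquad d_k=\ell(a_k)+(\lambda-1)s_k .$$
Here $g_k$ is the effort left unpaid at stage $k$, and $d_k\ge0$ measures distortion.

Let $u_{i,k}$ be the expected payoff of sensor $i$ from stage $k$ onward, discounted to stage $k$ and conditional on $\mathcal F_{k-1}$. We call $u_k=\sum_iu_{i,k}$ the *stake*. In regime (F), $u_{N+1}=0$.

**Proposition 1.** *For every contract and admissible profile, almost surely $0\le u_k\le BT$ and*
$$\mathbb E[\delta u_{k+1}-u_k\mid\mathcal F_{k-1}]=\mathbb E[g_k\mid\mathcal F_{k-1}], \tag{2}$$
$$L\ge\lambda u_1+\langle d\rangle+\lambda C\langle n\rangle, \tag{3}$$
$$\mathbb E[y_k\mid\mathcal F_{k-1}]\le\mathbb E\big[\mathbf 1\{n_k\ge1\}(B+\delta u_{k+1})\mid\mathcal F_{k-1}\big]. \tag{4}$$
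*Equality holds in (3) if $S(x_k)=\Phi(y_k)$ at every stage.*

*Proof.* On any event in $\mathcal F_{k-1}$, a sensor can switch permanently to zero effort and receive a nonnegative continuation payoff. Hence $u_{i,k}\ge0$. The budget gives $u_k\le BT$, and (2) follows from iterated expectations.

The loss at stage $k$ is at least
$$\Phi(B)-\Phi(B+a_k)-s_k=d_k+\lambda Cn_k-\lambda g_k ,$$
with equality if $S(x_k)=\Phi(y_k)$. Since $\langle g\rangle=-u_1$, this proves (3).

For (4), fix an event $E\in\mathcal F_{k-1}$ and let sensor $i$ deviate on $E$ as follows. At stage $k$, he draws his prescribed effort and report, sends the report, and exerts no effort. If he is not verified, he continues as though he had exerted the drawn effort. If he is verified, he never works again.

Couple the two plays by using the same random draws. The set $A_k$ is the same in both, and when $i\notin A_k$ so is the entire public history. His gain is therefore at least
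$$w_k\,\mathbb E\Big[\mathbf 1_E\Big(b_ix_{i,k}-\mathbf 1\{i\in A_k\}(P_{i,k}+\delta u_{i,k+1})\Big)\Big],$$
which must be nonpositive. Sum over $i$ and use $P_{i,k}\ge0$, $u_{i,k+1}\ge0$, and $\sum_iP_{i,k}\le B$. ∎

Inequality (4) suggests a verification probability of about $B/u_k$. However, it involves the stake *after* verification. An operator with commitment might verify very rarely and promise a very large stake whenever she does. The next result limits what she can gain in this way.

**Proposition 2.** *Let $0<\epsilon\le1/2$ and $K=B/\epsilon^4$. For every contract and admissible profile,*
$$\Big\langle\frac B{K+u}\Big\rangle\le\langle n\rangle+c\,\epsilon L .$$

*Proof.* See the Appendix. ∎

### B. The leader contract

Choose a bounded deterministic sequence with $0\le m_k\le B+\delta m_{k+1}$, and with $m_{N+1}=0$ in regime (F). Set
$$p_k=1-\frac{m_k}{B+\delta m_{k+1}},\qquad Y_k=B-C+\delta m_{k+1},$$
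and suppose that $p_kY_k\le\bar y$ for all $k$. Let the *target* effort vector $x_k^*$ attain $\Phi(p_kY_k)$. A verified sensor *passes* if his effort is at least his target.

One sensor, initially sensor 1, is the *leader*. At each stage the contract applies the following rules.

1. If nobody is verified, the leader is paid $B$.
2. If some sensors are verified and all pass, the one with the lowest index becomes the leader and is paid $B-Cn_k$.
3. If a verified sensor fails, the contract ends, and no payment is made at this or any later stage.

No other payments are made. A sensor's reputation is thus a single bit, which records whether he is the leader.

**Proposition 3.** *The leader contract has the following perfect Bayesian equilibrium. While the contract is active, every sensor exerts and reports his target. The operator verifies sensor $i$ alone with probability $p_{i,k}=b_ix^*_{i,k}/Y_k$, and nobody with probability $1-p_k$. The stake is $m_k$, and with $e_k=\delta m_{k+1}-m_k$ the loss is*
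$$L=\lambda m_1+\sum_kw_k\big[\ell(e_k-Cp_k)+\lambda Cp_k\big]. \tag{5}$$

*Proof.* After the contract ends, zero effort and no verification form an equilibrium. While it is active, let the operator believe that current efforts equal their targets, whatever is reported. Every feasible choice of $A_k$ then costs her exactly $B$ and leaves future efforts unchanged. She is therefore willing to randomize as prescribed. Note that $\sum_ip_{i,k}=p_k$.

Assign the continuation value $m_k$ to the leader and zero to the other sensors. A sensor who meets his target obtains
$$-b_ix^*_{i,k}+p_{i,k}Y_k+\mathbf 1\{i\text{ leads}\}(1-p_k)(B+\delta m_{k+1})=\mathbf 1\{i\text{ leads}\}\,m_k .$$
The assigned values are bounded and satisfy the payoff recursion, so they are the true values. A lower effort saves at most $b_ix^*_{i,k}$ and forfeits $p_{i,k}Y_k$, which is the same amount. A higher effort only adds cost. Reports and past unverified efforts do not affect continuation play. The one-shot deviation principle now gives the equilibrium.

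Finally, $s_k=0$ and $y_k=p_kY_k=B+e_k-Cp_k$. Equality in (3) yields (5). ∎

**Remark 2.** A sensor other than the leader works for the chance of being verified and taking the lead. This uses risk neutrality, and participation constraints hold in expectation at every stage. As in [1], the equilibrium relies on indifference, and we do not claim that it is unique. Unlike in [1], a leader who passes a verification is paid less at that stage than one who is not verified.

### C. The optimal loss

Put $G=\lambda CB$. For a large, slowly varying stake and $\delta=1$, the sum in (5) resembles
$$\int\Big(\frac\sigma2\dot m^2+\frac Gm\Big)\,dt ,$$
which is the action of the radial Kepler problem. This suggests the following scales for the stake and the loss:
$$R=\Big(\frac{GT^2}\sigma\Big)^{1/3},\qquad \Gamma=(\sigma G^2T)^{1/3}=\frac{GT}R=\frac{\sigma R^2}T .$$
Let $-\alpha=-2.338\ldots$ be the largest zero of the Airy function $\mathrm{Ai}$, and use the notation below.

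| Regime | $\nu$ | $\mathcal I$ | $\kappa$ |
|---|---|---|---|
| (F) | $0$ | $(0,1)$ | $\frac32(2\pi)^{2/3}\approx5.108$ |
| (D) | $1$ | $(0,\infty)$ | $2^{1/3}\alpha\approx2.946$ |

We define a curve $r(t)$, $t\in\mathcal I$, parametrically. In regime (F), it is the cycloid
$$t=h^3(\varphi-\sin\varphi),\qquad r=h^2(1-\cos\varphi),\qquad h=(2\pi)^{-1/3},\quad 0<\varphi<2\pi . \tag{6}$$
In regime (D), let $\psi(\tau)=\mathrm{Ai}(2^{-1/3}\tau)$ and $J(\tau)=\int_\tau^\infty\psi^2$, and set
$$t=\ln\frac{J(-\kappa)}{J(\tau)},\qquad r=\frac{\psi(\tau)^2}{J(\tau)},\qquad \tau>-\kappa . \tag{7}$$
We set $r=0$ at the finite endpoints of $\mathcal I$. The curve (6) and its minimizing property are classical [21], and (7) comes from the standard reduction of a Riccati equation to Airy's equation. We verify the properties that we need directly.

**Proposition 4.** *The function $z=\dot r-\nu r$ satisfies $\dot z=-1/r^2$ and decreases from $+\infty$ to $-\infty$. Moreover,*
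$$\int_{\mathcal I}e^{-\nu t}z^2\,dt=\int_{\mathcal I}\frac{e^{-\nu t}}r\,dt=\frac{2\kappa}3 .$$
*At distance $\eta\to0$ from a finite endpoint of $\mathcal I$, we have $r=\Theta(\eta^{2/3})$ and $|\dot r|=O(\eta^{-1/3})$. In regime (D), $r\sim(3t)^{1/3}$ as $t\to\infty$.*

*Proof.* See the Appendix. ∎

**Theorem 1.** *Under Assumptions 1–3, the following hold in each of the regimes (F) and (D).*

*(i) Uniformly over all contracts and admissible profiles,*
$$L\ge(\kappa-o(1))\,(\sigma\lambda^2C^2B^2\,T)^{1/3}.$$

*(ii) There are leader contracts whose equilibria from Proposition 3 satisfy*
$$L\le(\kappa+o(1))\,(\sigma\lambda^2C^2B^2\,T)^{1/3}.$$

*Proof.* See the Appendix. ∎

Since $\Phi(B)-B\ge(\lambda-1)B>0$, the operator's participation constraint holds in (ii) for large $T$. Part (i) allows commitment to verification and part (ii) does not use it, so such commitment is worth only $o(T^{1/3})$.

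For comparison, consider a scheme that verifies at every stage, as the best scheme of [1] does. By (3), it loses at least $\lambda CT$ in our setting. A constant stake in regime (D) is the analogue of an efficiency wage [4], and by (5) it loses order $T^{1/2}$ at best.

#### 1) Shape of near-optimal reputations

Every asymptotically optimal contract must build up the stake in the same way.

**Theorem 2.** *Under Assumptions 1–3, in either regime, consider any contracts and admissible profiles with $L/\Gamma\to\kappa$. Then, for every $\beta>0$,*
$$\frac1T\sum_kw_k\Pr\Big[\,\Big|\frac{u_k}R-r\Big(\frac kT\Big)\Big|>\beta\Big]\to0 .$$
*Furthermore, $\lambda C\langle n\rangle/L\to2/3$.*

*Proof.* See the Appendix. ∎

Thus the stake must be of order $T^{2/3}$, and the expected discounted number of verifications must be of order $T^{1/3}$. Valued at the shadow price $\lambda$ of the budget, verification accounts for two thirds of the loss.

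#### 2) Value of a common contract

Remark 1 of [1] reduces the problem to one sensor on the grounds that there is no budget and no cross-verification. We can now measure the cost of that reduction under a budget.

**Corollary 1.** *Suppose, in addition to Assumptions 1–3, that the sensors are identical, $S(x)=\sum_iS_1(x_i)$, and $C<B/M$. Running $M$ separate single-sensor games optimally, each with budget $B/M$, loses $M^{2/3}+o(1)$ times as much as an optimal common contract.*

*Proof.* Let $\Phi_1$ be the function $\Phi$ for one sensor. Concavity gives $\Phi(y)=M\Phi_1(y/M)$. Each separate game therefore has parameters $\lambda$, $M\sigma$, and $G/M$. By Theorem 1, the ratio of losses tends to $M(M\cdot M^{-2})^{1/3}=M^{2/3}$. ∎

The gain arises because the leader contract uses the same stake to discipline every sensor.

## IV. Conclusion

Under a binding per-stage budget with diminishing returns, and with perfect public verification, we found the least loss that any reputation scheme can achieve, to first order. It grows as the cube root of the horizon. A contract that pays the most recently verified honest sensor attains it, with truthful reports and no commitment to verification.

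The lower bound does not cover budgets that are slack or can be saved, verification that is concealed from the sensors, or cross-verification of measurements. The construction does not address collusion or risk aversion. It also remains to find the second-order term of the loss, which is where any value of commitment must appear.

## Appendix

**Proof of Proposition 2.** Let $\Lambda=1+1/\epsilon\le2/\epsilon$. For $\rho>0$ we have $\rho-1-\ln\rho\ge0$. The concave function $\rho-\Lambda(\rho-1-\ln\rho)$ is maximized at $\rho=1+\epsilon$, so it never exceeds $1+\epsilon$. Consequently,
$$\mathbf 1\{n_k\ge1\}\,\rho\le(1+\epsilon)n_k+\Lambda(\rho-1-\ln\rho).$$
Apply this to $\rho_k=(K+\delta u_{k+1})/(K+u_k)$. Divide (2) and (4) by the $\mathcal F_{k-1}$-measurable quantity $K+u_k$, and use $K\ge B$. This gives
$$\Big\langle\frac{y-\Lambda g}{K+u}\Big\rangle\le(1+\epsilon)\langle n\rangle-\Lambda\langle\ln\rho\rangle . \tag{8}$$

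The function $\phi(u)=\ln(1+u/K)$ is concave and vanishes at zero. Hence
$$\ln\rho_k=\phi(\delta u_{k+1})-\phi(u_k)\ge\delta\phi(u_{k+1})-\phi(u_k).$$
The weighted sum of the right side telescopes. By (3),
$$-\Lambda\langle\ln\rho\rangle\le\Lambda\phi(u_1)\le\Lambda u_1/K\le c\epsilon L .$$

Next let $\xi_k=|a_k|+s_k+Cn_k$, so that $y_k-\Lambda g_k\ge B-\Lambda\xi_k$. Since $s_k\le B$ and $Cn_k\le B$, (1) gives $\xi_k^2\le c(d_k+\lambda Cn_k)$. Thus $\langle\xi^2\rangle\le cL$. By the arithmetic–geometric mean inequality and the choice of $K$,
$$\frac{\Lambda\xi_k}{K+u_k}\le\frac{\epsilon\xi_k^2}{B^2}+\frac{\Lambda^2B^2}{4\epsilon(K+u_k)^2}\le\frac{\epsilon\xi_k^2}{B^2}+\frac{\epsilon B}{K+u_k}.$$
Substituting these bounds in (8) yields
$$(1-\epsilon)\Big\langle\frac B{K+u}\Big\rangle\le(1+\epsilon)\langle n\rangle+c\epsilon L .$$
The claim follows from $\epsilon\le1/2$ and $\langle n\rangle\le L/(\lambda C)$. ∎

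**Proof of Proposition 4.**

*Regime (F).* We have $dt/d\varphi=hr$ and $z=h^{-1}\cot(\varphi/2)$. Then $dz/d\varphi=-h/r$, so $\dot z=-1/r^2$. Also, $dt/r=h\,d\varphi$ and $z^2dt=h(1+\cos\varphi)\,d\varphi$. Both integrals therefore equal $2\pi h=2\kappa/3$. The endpoint estimates follow by expanding (6).

*Regime (D).* We use standard facts [22, Ch. 9]: $\mathrm{Ai}''(x)=x\,\mathrm{Ai}(x)$, the zeros of $\mathrm{Ai}$ are simple, and $\mathrm{Ai}'(x)/\mathrm{Ai}(x)\sim-\sqrt x$ as $x\to\infty$. In particular, $\psi''=\tau\psi/2$, $\psi(-\kappa)=0$, and $\psi$ has no zero on $(-\kappa,\infty)$. Moreover,
$$J=2\psi'^2-\tau\psi^2, \tag{9}$$
because both sides have derivative $-\psi^2$ and vanish at infinity.

From (7), $dt/d\tau=r$ and $dr/d\tau=r(2\psi'/\psi+r)$. Hence $z=2\psi'/\psi$. By (9), $dz/d\tau=\tau-z^2/2=-1/r$, so $\dot z=-1/r^2$.

Write $J_0=J(-\kappa)$ and $I=2\int\psi'^2d\tau$, with all $\tau$-integrals over $(-\kappa,\infty)$. Changing variables gives
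$$\int_{\mathcal I}e^{-t}z^2dt=\frac{2I}{J_0},\qquad\int_{\mathcal I}\frac{e^{-t}}r\,dt=\frac1{J_0}\int J\,d\tau .$$
Integration by parts gives $\int\tau\psi^2=2\int\psi\psi''=-I$, so $\int J=2I$ by (9). It also gives $\int J=\kappa J_0+\int\tau\psi^2=\kappa J_0-I$. Thus $3I=\kappa J_0$, and both integrals equal $2\kappa/3$.

As $\theta=\tau+\kappa\downarrow0$, we have $r\sim\theta^2/2$, $t\sim\theta^3/6$, and $z\sim2/\theta$. As $\tau\to\infty$, we have $z\sim-\sqrt{2\tau}$. L'Hôpital's rule applied to $(\psi^2/\sqrt{2\tau})/J$ then gives $r\sim\sqrt{2\tau}$. Hence $t\sim(2\tau)^{3/2}/3$ and $r\sim(3t)^{1/3}$. ∎

**Proof of Theorem 1(i).** Fix $\epsilon\in(0,1/2]$ and an interval $[t_0,t_1]\subset\mathcal I$ with $z(t_0)>0>z(t_1)$. The $o(1)$ terms below may depend on these choices, but not on the contract or the profile. By (3) and Proposition 2,
$$(1+c\epsilon)L\ge\lambda u_1+\langle d\rangle+\Big\langle\frac G{K+u}\Big\rangle . \tag{10}$$

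Let $\zeta$ equal $z$ on $[t_0,t_1]$, and extend it continuously by constants on both sides. Then $\zeta$ is bounded and nonincreasing, and $|\zeta|\le|z|$ on $\mathcal I$. Define deterministic multipliers
$$\theta_k=\frac{\sigma R}T\,\zeta(k/T),\qquad\Delta_k=\theta_{k-1}-\theta_k\ge0 .$$
Note that $\sup_k|\theta_k|=O(T^{-1/3})$.

If $\theta_ka>\ell(a)$, then $|a|\le|\theta_k|/c_0$ by (1). For large $T$, this implies $\ell(a)\ge\sigma a^2/(2+2\epsilon)$. Therefore $\theta_ka-\ell(a)\le(1+\epsilon)\theta_k^2/(2\sigma)$ for every $a$. For large $T$ we also have $\theta_k\le\lambda-1$, so
$$d_k\ge\theta_k(g_k-Cn_k)-(1+\epsilon)\frac{\theta_k^2}{2\sigma}.$$
By (2) and summation by parts,
$$\langle\theta g\rangle=\sum_k\theta_k\,\mathbb E[w_{k+1}u_{k+1}-w_ku_k]=-\theta_0u_1+\langle\Delta u\rangle .$$
There is no terminal term, because $u_{N+1}=0$ in (F) and $u_k$ is bounded in (D). For large $T$, we have $\theta_0\le\lambda$ and, by (3), $|\langle\theta Cn\rangle|\le\epsilon L$. Hence
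$$\lambda u_1+\langle d\rangle\ge\langle\Delta u\rangle-(1+\epsilon)\frac{\langle\theta^2\rangle}{2\sigma}-\epsilon L . \tag{11}$$

Convergence of Riemann sums and Proposition 4 give
$$\frac{\langle\theta^2\rangle}{2\sigma\Gamma}\to\frac12\int_{\mathcal I}e^{-\nu t}\zeta^2dt\le\frac\kappa3 . \tag{12}$$
Since $\dot z=-1/r^2$ and $\sigma R^3=GT^2$, we have, uniformly for $t_0T+1\le k\le t_1T$,
$$\Delta_k=(1+o(1))\,\frac G{R^2\,r(k/T)^2}. \tag{13}$$

Now define
$$Z_k=\Delta_k(K+u_k)+\frac G{K+u_k}-2\sqrt{G\Delta_k}\ \ge0 .$$
We have $K\langle\Delta\rangle\le2K\sup_k|\theta_k|=o(1)$. Combining (10)–(13) therefore gives
$$(1+c\epsilon)\frac L\Gamma\ge2\int_{t_0}^{t_1}\frac{e^{-\nu t}}r\,dt-(1+\epsilon)\frac\kappa3+\frac{\langle Z\rangle}\Gamma-o(1). \tag{14}$$
Drop $\langle Z\rangle$ and let $T\to\infty$. Then let $\epsilon\to0$ and let $[t_0,t_1]$ increase to $\mathcal I$. The right side tends to $4\kappa/3-\kappa/3=\kappa$. ∎

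**Proof of Theorem 1(ii).** Let $t_1=1$ in regime (F), and fix any $t_1>1$ in regime (D). Put $\tilde r(t)=r(\min\{t,t_1\})$. For a constant $H>0$ to be chosen, define
$$\mu(t)=\max\{R\tilde r(t)-H,\,0\},\qquad m_k=\mu\big((k-1)/T\big).$$
This sequence is bounded, $m_1=0$, and $m_{N+1}=0$ in (F). Constants in this proof may depend on $t_1$.

*Feasibility.* By Proposition 4, $|\dot r|\le c\,r^{-1/2}$ on $(0,t_1)$. The function $\mu$ vanishes where $R\tilde r\le H$. Elsewhere, except at $t_1$, it satisfies
$$|\dot\mu|/T\le c\,(R\tilde r)^{-1/2}, \tag{15}$$
because $R^3/T^2$ is constant. Thus $|m_{k+1}-m_k|\le cH^{-1/2}$, with $c$ independent of $H$. Also, $(1-\delta)m_{k+1}\le cT^{-1/3}$.

We can therefore fix $H$ so that $|e_k|\le\min\{B,\bar y-B\}$ for all $k$ and all large $T$. Then $m_k\le B+\delta m_{k+1}$ and $p_kY_k\le B+e_k\le\bar y$. Proposition 3 applies, with
$$p_k=\frac{B+e_k}{B+\delta m_{k+1}}. \tag{16}$$
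From now on, constants may also depend on $H$.

*Pointwise limit.* For $t\in\mathcal I$ and $k=\lceil tT\rceil$, let
$$f_T(t)=\frac T\Gamma\,w_k\big[\ell(e_k-Cp_k)+\lambda Cp_k\big].$$
By (5), $L/\Gamma=\int_{\mathcal I}f_T$. For fixed $t\ne t_1$,
$$\frac TR\,e_k\to\dot{\tilde r}-\nu\tilde r,\qquad Rp_k\to\frac B{\tilde r},\qquad\frac TR\,p_k\to0 .$$
It follows that
$$f_T(t)\to e^{-\nu t}\Big[\frac12(\dot{\tilde r}-\nu\tilde r)^2+\frac1{\tilde r}\Big].$$

*Domination.* Let $j_k=\min\{k,N+1-k\}$ in (F), and $j_k=\min\{k,T\}$ in (D). We claim that
$$e_k^2+p_k\le c\,j_k^{-2/3}.$$
For $j_k<2$, this holds because $e_k$ and $p_k$ are bounded. For $j_k\ge2$, Proposition 4 gives $R\tilde r\ge c\,j_k^{2/3}$ throughout $[(k-1)/T,k/T]$. The bound on $e_k$ then follows from (15) and $(1-\delta)m_{k+1}\le cT^{-1/3}$. The bound on $p_k$ follows from (16), since
$$B+\delta m_{k+1}\ge c(H+m_{k+1})\ge cR\tilde r(k/T).$$

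By (1) and $p_k\le1$, the bracket in the definition of $f_T$ is at most $c(e_k^2+p_k)$. Hence $f_T(t)\le c\min\{t,1-t\}^{-2/3}$ in (F), and $f_T(t)\le c\,e^{-t}\min\{t,1\}^{-2/3}$ in (D). Both bounds are integrable.

Dominated convergence and Proposition 4 now give $L/\Gamma\to\kappa$ in (F). In (D), they give
$$\lim_{T\to\infty}\frac L\Gamma\le\kappa+e^{-t_1}\Big(\frac{r(t_1)^2}2+\frac1{r(t_1)}\Big).$$
The last term vanishes as $t_1\to\infty$. Letting $t_1$ grow sufficiently slowly with $T$ completes the proof. ∎

**Proof of Theorem 2.** Fix $\beta>0$ and a compact interval $\mathcal J\subset\mathcal I$. In the proof of Theorem 1(i), choose $(t_0,t_1)\supset\mathcal J$. For $k/T\in\mathcal J$, (13) gives
$$Z_k=\sqrt{G\Delta_k}\,\big(q_k+q_k^{-1}-2\big),\qquad q_k:=(K+u_k)\sqrt{\frac{\Delta_k}G}=(1+o(1))\frac{K+u_k}{R\,r(k/T)} .$$
Since $K/R\to0$, for large $T$ the event $|u_k/R-r(k/T)|>\beta$ keeps $q_k$ bounded away from one. On this event,
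$$Z_k\ge c'G/R=c'\,\Gamma/T,$$
where $c'>0$ depends on $\mathcal J$ and $\beta$, but not on $\epsilon$, $t_0$, or $t_1$.

Because $L/\Gamma\to\kappa$, (14) shows that $\limsup\langle Z\rangle/\Gamma$ can be made arbitrarily small by the choice of $\epsilon$, $t_0$, and $t_1$. This proves the first claim for the stages with $k/T\in\mathcal J$. The remaining stages carry an arbitrarily small fraction of the total weight when $\mathcal J$ is large, so the first claim follows.

For fixed $\epsilon$, $t_0$, and $t_1$, the first claim, (13), and nonnegativity of the summands imply
$$\liminf\frac1\Gamma\Big\langle\frac G{K+u}\Big\rangle\ge\frac{2\kappa}3,\qquad\liminf\frac{\langle\Delta u\rangle}\Gamma\ge\int_{t_0}^{t_1}\frac{e^{-\nu t}}r\,dt .$$
Use the first bound in Proposition 2, and the second in (11) together with (12). Letting $\epsilon\to0$ and $[t_0,t_1]$ increase to $\mathcal I$ gives
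$$\liminf\frac{\lambda C\langle n\rangle}\Gamma\ge\frac{2\kappa}3,\qquad\liminf\frac{\lambda u_1+\langle d\rangle}\Gamma\ge\frac\kappa3 .$$
By (3), these two ratios sum to at most $L/\Gamma$, which tends to $\kappa$. Each therefore converges to its lower bound. ∎

## References

[1] D. G. Dobakhshari, P. Naghizadeh, M. Liu, and V. Gupta, "A reputation-based contract for repeated crowdsensing with costly verification," arXiv:1611.09763, 2016.

[2] G. S. Becker and G. J. Stigler, "Law enforcement, malfeasance, and compensation of enforcers," *J. Legal Studies*, vol. 3, 1974.

[3] E. P. Lazear, "Why is there mandatory retirement?" *J. Political Economy*, vol. 87, 1979.

[4] C. Shapiro and J. E. Stiglitz, "Equilibrium unemployment as a worker discipline device," *American Economic Review*, vol. 74, 1984.

[5] G. A. Akerlof and L. F. Katz, "Workers' trust funds and the logic of wage profiles," *Quarterly J. Economics*, vol. 104, 1989.

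[6] D. Ray, "The time structure of self-enforcing agreements," *Econometrica*, vol. 70, 2002.

[7] K. C. Border and J. Sobel, "Samurai accountant: A theory of auditing and plunder," *Review of Economic Studies*, vol. 54, 1987.

[8] J. M. Malcomson, "Work incentives, hierarchy, and internal labor markets," *J. Political Economy*, vol. 92, 1984.

[9] J. Levin, "Multilateral contracting and the employment relationship," *Quarterly J. Economics*, vol. 117, 2002.

[10] I. Andrews and D. Barron, "The allocation of future business: Dynamic relational contracts with multiple agents," *American Economic Review*, vol. 106, 2016.

[11] T. Piskorski and M. M. Westerfield, "Optimal dynamic contracts with moral hazard and costly monitoring," *J. Economic Theory*, vol. 166, 2016.

[12] M. Chen, P. Sun, and Y. Xiao, "Optimal monitoring schedule in dynamic contracts," *Operations Research*, vol. 68, 2020.

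[13] F. Varas, I. Marinovic, and A. Skrzypacz, "Random inspections and periodic reviews: Optimal dynamic monitoring," *Review of Economic Studies*, vol. 87, 2020.

[14] I. Ball and J. Knoepfle, "Should the timing of inspections be predictable?" arXiv:2304.01385, 2023.

[15] P. Achim and J. Knoepfle, "Relational enforcement," *Theoretical Economics*, vol. 19, 2024.

[16] A. Fallah and M. I. Jordan, "Contract design with safety inspections," arXiv:2311.02537, 2023.

[17] M. Feldman, V. Gkatzelis, S. Rosner, and I. Talgam-Cohen, "Sequential contract design for budgeted crowdsourcing," arXiv:2611.25988, 2026.

[18] T. Sugaya and A. Wolitzky, "Non-recursive dynamic incentives: A rate of convergence approach," manuscript, 2025.

[19] Y. Dai, M. Blanchard, and P. Jaillet, "Non-monetary mechanism design without priors: Achieving efficiency via adaptive costly audits," arXiv:2502.08412, 2025.

[20] E. Saig, T. Garbuz, A. D. Procaccia, I. Talgam-Cohen, and J. Tucker-Foltz, "Adaptive contracts for cost-effective AI delegation," arXiv:2603.17212, 2026.

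[21] W. B. Gordon, "A minimizing property of Keplerian orbits," *American J. Mathematics*, vol. 99, 1977.

[22] F. W. J. Olver et al., eds., *NIST Handbook of Mathematical Functions*. Cambridge University Press, 2010.
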